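# GAUSSIAN TAILS OF THE QUANTILE REGRESSION PROCESS, WITH AN APPLICATION TO JOINT INFERENCE ON MANY GROUP-SPECIFIC EFFECTS

Claude

*Autonomous unpublished manuscript*

We study the largest standardized error, over a compact set of quantile indices, of a linear contrast of the Koenker–Bassett estimator. Observations are independent, and the linear quantile model is correct and Lipschitz in the index. Near the quantiles of interest, the densities are Lipschitz and bounded above and away from zero. The design is fixed, with $d$ columns and a maximal leverage $h$ that is at most a negative power of the sample size. It is otherwise arbitrary.

If $hd$ is below a constant, the error obeys a sub-Gaussian bound up to deviations of order $h^{-1/2}$, with dimension-free constants and any exponent below the Gaussian one. If $h(1+t^2)(d+t^4)\to0$, the ratio of its tail probability at $t$ to that of the corresponding Gaussian process tends to one. Consequently, Gaussian bands with known covariances cover the effects of $G$ independent groups, jointly over groups and quantiles, when $h\log G\,(d+\log^2G)\to0$. If either term in this condition has a positive limit, the bands can fail.

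KEYWORDS: Quantile regression process, moderate deviations, many regressors, simultaneous confidence bands.

## 1. INTRODUCTION

GROUPED QUANTILE REGRESSION BEGINS with one regression for each school, firm, or market. In their supplement, Chetverikov, Larsen, and Palmer (2016), henceforth CLP, prove two results on this first stage, both for a fixed number of regressors. Their Theorem 3 is a sub-Gaussian bound that is uniform in the quantile index and has unspecified constants. Their Theorem 5 gives bands that cover all $G$ group effects at a single quantile, provided the group size $N$ satisfies $G^{2/3}(\log N)/N\to0$.

A researcher who wants to say which groups stand out, and at which quantiles, needs more. The Gaussian approximation must hold for a supremum over quantiles, at tail probabilities of order $1/G$, and often with many controls in each group. We determine how far this approximation can be trusted.

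Let $T(u)$ be the standardized error of a contrast at index $u$, and let $\mathbb G$ be the Gaussian process with the sandwich covariance. Under the assumptions of Section 2 (independent outcomes, a correct model, regular densities, and polynomially small leverage), we prove that

$$
\frac{P(\sup_u|T(u)|>t)}{P(\sup_u|\mathbb G(u)|>t)}\to1\qquad\text{whenever}\qquad h(1+t^2)(d+t^4)\to0. \tag{1}
$$

Neither term of the condition can be relaxed, even by a logarithm. In the setting of CLP, (1) allows $\log G=o(N^{1/3})$ and a continuum of quantiles. We also obtain a version of their tail bound whose constants do not depend on $d$ and whose exponent is arbitrarily close to the optimal one.

Without regressors, results like (1) follow from the strong approximation of Csörgő and Révész (1978). Fan (2023) treats a single sample quantile directly. With regressors, the closest work is Portnoy (2012). For fixed $d$, and under additional smoothness conditions on the design, he obtains relative errors for deviations of order $\sqrt{\log N}$ and a coupling of the process.

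Work with growing $d$ concerns absolute errors. Welsh (1989) and He and Shao (2000) prove normality at one quantile when $d^3/N\to0$, up to logarithms. He, Pan, Tan, and Zhou (2023) relax this for a smoothed estimator. For general regressors of norm of order $\sqrt d$, the process results of Chao, Volgushev, and Cheng (2017), Belloni, Chernozhukov, Chetverikov, and Fernández-Val (2019), and Jacobson, Ham, and Sherwood (2026) need roughly $d^4/N\to0$. The role of the product $hd$ goes back to Huber's (1973) study of smooth M-estimators. Chiang and Wu (2026) give simultaneous bands for polynomially many individual effects in a panel. We know of no earlier result in the range (1), even for fixed $d>1$.

The proof rests on two ideas. First, given the fit and the signs of its residuals, the outcomes are still independent. We deduce this from an invariance noted by Koenker and Bassett (1978). A one-sided analogue for convex hulls is used by Baldin and Reiß (2016). It follows that a contrast equals the *conditional expectation* of its linear score up to an error of order $\sqrt{hd}$. No empirical process indexed by the $d$ coefficients is needed.

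Second, the usual Bahadur remainder is too large for the range (1). We therefore evaluate the score at the fitted values that typically produce a deviation of size $t$, and not at the true ones. The remainder is then small on the rare event that matters.

Section 2 gives the assumptions, and Sections 3–5 the results. Appendix A contains the proofs, and Appendix B the standard inequalities that they use.

## 2. MODEL AND ASSUMPTIONS

In this section, we describe a single regression. The data are $(y_i,z_i)\in\mathbb R\times\mathbb R^d$, $i=1,\dots,N$, and $Z$ is the matrix with rows $z_i'$. The leverages are $h_i=z_i'(Z'Z)^{-1}z_i$, and $h=\max_ih_i$. For $u$ in a nonempty compact set $\mathcal U\subset(0,1)$, let $\hat\alpha(u)$ minimize

$$
L_u(b)=\sum_{i=1}^N(y_i-z_i'b)\big(u-1\{y_i<z_i'b\}\big).
$$

Ties may be broken in any way that leaves the suprema below measurable. Let $c_M,c_f,C_f,C_L$ be positive constants.

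ASSUMPTION 1—Design: (i) The $y_i$ are independent, with continuous distribution functions $F_i$. (ii) The matrix $Z$ is nonrandom and has rank $d$, and $h\le N^{-c_M}$.

ASSUMPTION 2—Quantiles: There are vectors $\alpha(u)$ such that $\mu_i(u)=z_i'\alpha(u)$ satisfies $F_i(\mu_i(u))=u$ and $|\mu_i(u)-\mu_i(u')|\le C_L|u-u'|$ for all $i$ and all $u,u'\in\mathcal U$.

ASSUMPTION 3—Density: For all $i$ and $u\in\mathcal U$, the function $F_i$ has a density $f_i$ on $[\mu_i(u)-c_f,\mu_i(u)+c_f]$. On this interval, $c_f\le f_i\le C_f$ and $f_i$ is $C_f$-Lipschitz.

These assumptions allow dummy variables, heteroscedasticity, and outcomes without moments. Fix a nonzero $a\in\mathbb R^d$, and define

$$
J(u)=\sum_if_i(\mu_i(u))z_iz_i',\qquad \sigma^2(u)=u(1-u)\,a'J(u)^{-1}Z'ZJ(u)^{-1}a,
$$

$$
T(u)=\frac{a'(\hat\alpha(u)-\alpha(u))}{\sigma(u)},\qquad T^*=\sup_{u\in\mathcal U}|T(u)|.
$$

Let $r(u)=ZJ(u)^{-1}a/\sigma(u)\in\mathbb R^N$, and let $\mathbb B_1,\dots,\mathbb B_N$ be independent Brownian bridges. The Gaussian counterpart of $T$, which has unit variance, and its tail function are

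$$
\mathbb G(u)=\sum_ir_i(u)\mathbb B_i(u),\qquad \Psi(t)=P\Big(\sup_{u\in\mathcal U}|\mathbb G(u)|>t\Big).
$$

## 3. DIMENSION-FREE SUB-GAUSSIAN TAIL BOUND

In this section, we bound the tail of $T^*$ in finite samples.

THEOREM 1—Dimension-Free Tail Bound: Let Assumptions 1–3 hold, and let $\nu\in(0,1)$. There are $c,C>0$, determined by $\nu,c_M,c_f,C_f,C_L$, such that $hd\le c$ implies

$$
P(T^*>t)\le Ce^{-(1-\nu)t^2/2}\qquad\text{for all }0\le t\le ch^{-1/2}. \tag{2}
$$

REMARK 1: By Theorem 2 below, no exponent larger than $t^2/2$ is possible. A bound derived from the Euclidean norm of $\hat\alpha(u)-\alpha(u)$ becomes informative only when $t$ is of order $\sqrt d$, whereas (2) is informative for bounded $t$. Taking $a=z_1,\dots,z_N$ shows that the errors in all fitted quantiles are $O_p(\sqrt{h\log N})$, uniformly over $\mathcal U$.

## 4. GAUSSIAN APPROXIMATION WITH RELATIVE ERROR

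In this section, we state the main result.

THEOREM 2—Relative Error for the Quantile Regression Process: Let Assumptions 1–3 hold. There are $c,C>0$, determined by $c_M,c_f,C_f,C_L$, with the following property. If $hd\le c$, $t\ge0$, and $\epsilon=(1+t)^3\sqrt h\le c$, then

$$
\begin{aligned}
P\big(T^*>t+C\sqrt{hd}\big)&\le(1+C\epsilon^{1/5})\Psi(t),\\
P\big(T^*>t-C\sqrt{hd}\big)&\ge(1-C\epsilon^{1/5})\Psi(t).
\end{aligned} \tag{3}
$$

If also $(1+t)\sqrt{hd}\le c$, then

$$
\left|\frac{P(T^*>t)}{\Psi(t)}-1\right|\le C\Big(\epsilon^{1/5}+(1+t)\sqrt{hd}\Big). \tag{4}
$$

REMARK 2: The two sources of error act separately. The number of regressors moves the threshold by at most a multiple of $\sqrt{hd}$, which is $d/\sqrt N$ when the leverages are comparable. The condition $\epsilon\to0$ is Cramér's classical range for a sample of size $1/h$. We do not claim that the power $1/5$ is optimal.

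## 5. JOINT INFERENCE ACROSS GROUPS AND QUANTILES

In this section, we consider $G$ independent groups, each with its own regression and contrast, indicated by a subscript $g$. Fix $q\in(0,1)$. Let $c_q$ be the $(1-q)$ quantile of $\max_g\sup_{u\in\mathcal U}|\mathbb G_g(u)|$, where the $\mathbb G_g$ are independent. The bands $a_g'\hat\alpha_g(u)\pm c_q\sigma_g(u)$ have joint coverage

$$
\Pi=P\Big(\big|a_g'(\hat\alpha_g(u)-\alpha_g(u))\big|\le c_q\sigma_g(u)\text{ for all }g\text{ and all }u\in\mathcal U\Big).
$$

THEOREM 3—Joint Confidence Bands: Let every group satisfy Assumptions 1–3 with the same constants, and put

$$
\Gamma=\max_g\,h_g\log(2G)\big(d_g+\log^2(2G)\big).
$$

Then $|\Pi-(1-q)|\le C\Gamma^{1/10}$, where $C$ is determined by $q$ and those constants. If $\Gamma\to0$, the coverage still tends to $1-q$ when the half-widths are multiplied by random factors equal to $1+o_p(1/\log(2G))$ uniformly in $g$ and $u$.

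REMARK 3: In the model of CLP with continuous outcomes, the theorem applies conditionally on the covariates and the group-level variables. There, $d$ is fixed and the covariates are bounded, with uniformly nonsingular second moments. Let $N_G$ be the smallest group size, and suppose that $G\to\infty$ and $\log^3G/N_G\to0$. By Hoeffding's inequality, $h_g\le C/N_g$ for all $g$ with probability tending to one, so the bands are valid.

If $\mathcal U$ is a single point, the same inequality shows that $N_g\sigma_g^2(u)$ and the asymptotic variance used by CLP have ratio $1+O_p(\sqrt{\log G/N_G})=1+o_p(1/\log G)$, uniformly in $g$. Their own bands are therefore valid when $\log^3G/N_G\to0$, whether or not the group sizes are comparable. As in their Theorem 5, the covariances are taken as known. We do not construct estimators of them.

The next theorem shows that each term of $\Gamma$ is needed over the class of models considered.

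THEOREM 4—Sharpness of the Growth Condition: Let $\kappa>0$ and $\mathcal U=\{1/2\}$. In each of the following cases, there is a sequence of models with $G\to\infty$ identically distributed groups that satisfies Assumptions 1–3 with fixed constants and has

$$
\Pi\to(1-q)^{\cosh\sqrt{2\kappa}}<1-q,
$$

however ties are broken.

(i) The errors are standard normal, $hd\log G\to\kappa$, and $h\log^3G\to0$.

(ii) The outcomes are exponential, $d=1$, and $h\log^3G\to\kappa$.

REMARK 4: For any $b>0$, the construction in (i) gives single regressions with $hd\to b^2$ in which $T(1/2)$ converges to an equal mixture of $N(b,1)$ and $N(-b,1)$. Thus Theorem 1 also needs a bound on $hd$, even for median regression with Gaussian errors.

## APPENDIX A: PROOFS

This appendix has two parts: eight lemmas, and then the proofs of the theorems. Assumptions 1–3 are in force except in the proof of Theorem 4. Unless stated otherwise, the letters $c$ and $C$ stand for positive numbers determined by $c_M,c_f,C_f,C_L$, not necessarily the same from line to line.

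We may suppose that $h\le c$. Since $\sum_ih_i=d$, we have $1/N\le h$, so $N$ is large. Also, $\log N\le C\log(1/h)$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\circ$ for the entrywise product, and $\phi$ and $\bar\Phi$ for the standard normal density and tail.

A linear reparametrization and a rescaling of $a$ change neither $T$, $\mathbb G$, nor the leverages. We therefore take $Z'Z=I_d$ and $a=e_1$, the first basis vector. Let $\mathcal V$ be the column space of $Z$, and let $H=ZZ'$. Then

$$
\|r\|_\infty\le\sqrt h\|r\|,\qquad\|r\|_4\le h^{1/4}\|r\|\qquad\text{for }r\in\mathcal V. \tag{5}
$$

Put $D(u)=\operatorname{diag}(f_i(\mu_i(u)))$ and $K(u)=ZJ(u)^{-1}Z'$. Then $\|K\|\le C$, and $KDx=x$ for $x\in\mathcal V$. The columns $K_j$ of $K$ lie in $\mathcal V$, with $\|K_j\|\le C\sqrt{h_j}$ and $K_{jj}\le Ch_j$.

By Assumptions 2 and 3, $\mathcal U\subset[c_f^2,1-c_f^2]$ and $D(u)$ is $C$-Lipschitz. Hence so are $K(u)$, $\sigma(u)$, and $r(u)$. Moreover, $c\le\sigma(u)\le C$ and $u(1-u)\|r(u)\|^2=1$.

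The variables $U_i=F_i(y_i)$ are independent and uniform. Define

$$
\psi_i(p)=p-1\{U_i\le p\},\qquad W(u)=\sum_ir_i(u)\psi_i(u).
$$

For $u\in\mathcal U$ and $\|\ell\|\le1/N$, the convex function $L_u(b)-\ell'b$ is coercive. Let $\tilde\alpha=\tilde\alpha(u,\ell)$ be its lexicographically smallest minimizer. Let $\mathcal F$ be the $\sigma$-field generated by $\tilde\alpha$ and the signs, in $\{-1,0,1\}$, of the residuals $y_i-z_i'\tilde\alpha$. Set

$$
B=\{i:y_i=z_i'\tilde\alpha\},\qquad x=Z(\tilde\alpha-\alpha(u)),\qquad V_i=F_i(z_i'\tilde\alpha),\qquad v_i=V_i-u.
$$

The standardized error of this fit is $\tilde T(u,\ell)=a'(\tilde\alpha-\alpha(u))/\sigma(u)=r(u)'D(u)x$. Finally, for a nonrandom $p\in[c_f^2/2,1-c_f^2/2]^N$, put

$$
\xi_i=E[2U_i-1\mid\mathcal F],\qquad\bar\psi_i=E[\psi_i(p_i)\mid\mathcal F].
$$

In Lemmas 1–3, the triple $(u,\ell,p)$ is fixed.

### Preliminary Lemmas

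LEMMA 1: Almost surely, $|B|\le d$. Given $\mathcal F$, the $U_i$ are independent. Each is uniform on $[0,V_i]$, equal to $V_i$, or uniform on $[V_i,1]$, according as its residual is negative, zero, or positive. Consequently,

$$
\xi_i=V_i-1\{y_i<z_i'\tilde\alpha\}-(1-V_i)1\{i\in B\}, \tag{6}
$$

$$
|\bar\psi_i-\xi_i|\le C|V_i-p_i|+2\cdot1\{i\in B\},\qquad\operatorname{Var}(\psi_i(p_i)\mid\mathcal F)\le C|V_i-p_i|. \tag{7}
$$

PROOF: If $|B|>d$, then $y$ satisfies one of finitely many nontrivial linear relations. This has probability zero.

Suppose that $y^\circ_i-z_i'\tilde\alpha(y)$ has the same sign as $y_i-z_i'\tilde\alpha(y)$ for every $i$. The objectives for $y$ and $y^\circ$ then differ by a constant near $\tilde\alpha(y)$. By convexity, $\tilde\alpha(y)$ minimizes both, and the two sets of minimizers agree near it. A lexicographically smaller minimizer for $y^\circ$ would give, along a segment, smaller minimizers arbitrarily close to $\tilde\alpha(y)$. Hence $\tilde\alpha(y^\circ)=\tilde\alpha(y)$.

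Fix a sign pattern $S$ with zero set $A$. Suppose that two data vectors both produce $S$ and agree on $A$. Form $y^\circ$ by taking their maximum where $S_i=1$, their minimum where $S_i=-1$, and their common value on $A$. By the preceding paragraph, both fits equal $\tilde\alpha(y^\circ)$.

Thus, on the event that the pattern is $S$, the fit is a function $b_S(y_A)$ with some domain $E_S$. By the same invariance, this event equals

$$
\{y_A\in E_S\}\cap\bigcap_{i\notin A}\{S_i(y_i-z_i'b_S(y_A))>0\}.
$$

All these sets and maps are semialgebraic, and so Borel. On this event, $y_A$ and $\tilde\alpha$ determine each other. Fubini's theorem now gives the conditional law, and (6) follows.

For $i\notin B$, the variable $\psi_i(p_i)$ equals $p_i-1\{y_i<z_i'\tilde\alpha\}$ unless $U_i$ lies between $V_i$ and $p_i$. That event has conditional probability at most $|V_i-p_i|/\min(p_i,1-p_i)$. For $i\in B$, $\psi_i(p_i)$ is conditionally constant. This proves (7). *Q.E.D.*

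Part (iii) of the next lemma uses the product argument for multiplicative systems, which goes back to Azuma (1967).

LEMMA 2: Let $s\ge2$. Each bound in (i)–(iii) holds with probability at least $1-e^{-s}$.

(i) If $\|\cdot\|_*\le L\|\cdot\|$ is a seminorm and $\mathbf n\sim N(0,I_N)$, then $\|\xi\|_*\le C(E\|\mathbf n\|_*+L\sqrt s)$.

(ii) If $A$ is a nonrandom matrix with Frobenius norm $\|A\|_F$, then $|\xi'A\xi|\le\sum_i|A_{ii}|+Cs\|A\|_F$.

(iii) Let $\eta_i=E[\chi_i(U_i)\mid\mathcal F]$, where $|\chi_i|\le2$ and $E\chi_i(U_i)=0$. If $\theta$ is nonrandom, $\|\theta\|_\infty\le\sqrt h$, and $0<\kappa\le1/4$, then

$$
\theta'\eta\le\kappa h^{-1/2}\sum_i\theta_i^2\eta_i^2+\kappa^{-1}s\sqrt h.
$$

In addition, every nonrandom $\theta$ with $\|\theta\|_\infty\le1$ satisfies

$$
\log Ee^{\theta'\bar\psi}\le\tfrac12u(1-u)\|\theta\|^2+\|\theta\|^2\big(\|p-u\mathbf 1\|_\infty+\|\theta\|_\infty\big). \tag{8}
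$$

PROOF: Given the data, draw independent signs $\varsigma_i$ that equal $1$ with probability $U_i$. Unconditionally, these are independent Rademacher variables. By Lemma 1, $\xi_i=E[\varsigma_i\mid\mathcal F]$ and $\xi_i\xi_j=E[\varsigma_i\varsigma_j\mid\mathcal F]$ for $i\ne j$. Also, $\varsigma$ has the law of $\sqrt{\pi/2}\,E[\mathbf n\mid\operatorname{sign}\mathbf n]$.

Jensen's inequality therefore gives $Ee^{\lambda\|\xi\|_*}\le Ee^{\lambda\sqrt{\pi/2}\|\mathbf n\|_*}$ for $\lambda>0$, and (i) follows from Theorem 5(i). By Jensen's inequality and Theorem 6, the $L^s$ norm of $\sum_{i\ne j}A_{ij}\xi_i\xi_j$ is at most $Cs\|A\|_F$. Since $|\xi_i|\le1$, Markov's inequality gives (ii).

For (iii), let $\lambda=\kappa/\sqrt h$. Conditional independence yields

$$
E\prod_i(1+\lambda\theta_i\eta_i)=E\prod_i\big(1+\lambda\theta_i\chi_i(U_i)\big)=1.
$$

Now use $1+b\ge e^{b-b^2}$ for $|b|\le1/2$, and Markov's inequality. Finally, (8) follows from Jensen's inequality, independence of the $U_i$, and $e^b\le1+b+b^2/2+|b|^3$ for $|b|\le1$. *Q.E.D.*

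The next lemma is the expansion described in the introduction. The main work is to bound the weight that a contrast puts on the interpolated observations. The identity (12) used for this is related to the degrees-of-freedom formula of Li, Liu, and Zhu (2007).

LEMMA 3: Let $s\ge2$, $h(d+s)\le c$, and $\Lambda=\sqrt h(\sqrt d+s)$. Let $r\in\mathcal V$ be a nonrandom unit vector. With probability at least $1-CNe^{-s}$,

$$
\|x\|\le h^{-1/2}\qquad\text{and}\qquad|r'(Dx-\bar\psi)|\le C\big(\Lambda+\|p-u\mathbf 1\|_4^2\big).
$$

PROOF: The first-order condition says that

$$
\sum_iz_i\big(1\{y_i<z_i'\tilde\alpha\}+b_i1\{i\in B\}-u\big)=\ell
$$

for some $b_i\in[0,1]$. By (6), it can be written as

$$
Z'v=Z'(\xi+\omega)+\ell,\qquad\omega_i=(1-V_i-b_i)1\{i\in B\}. \tag{9}
$$

Here $|\omega_i|\le1$ and $\|\omega\|\le\sqrt d$. Put $w=K\omega$, $R=v-Dx-Z\ell$, and $X=\|x\|_4^2+h$. Then (9) gives

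$$
x=K\xi+w-KR,\qquad r'Dx=r'(\xi+\omega-R). \tag{10}
$$

Below we apply Lemma 2 at most $CN$ times, and we work on the event that all the resulting bounds hold.

*Step 1.* By Lemma 2(i), $\|H\xi\|\le C\sqrt{d+s}$. So (9) gives $x'v\le C\sqrt{d+s}\,\|x\|$. Let $\vartheta=\min\{1,c_f/(2\sqrt h\|x\|)\}$. By (5), $|\vartheta x_i|\le c_f/2$, so monotonicity of $F_i$ and Assumption 3 give $x_iv_i\ge c_f\vartheta x_i^2$. Hence $\vartheta\|x\|\le C\sqrt{d+s}$. For small $c$, this forces $\vartheta=1$ and $\|x\|\le C\sqrt{d+s}\le h^{-1/2}$.

It follows that $|v_i|\le C|x_i|$ and $V_i(1-V_i)\ge c_1$ for a constant $c_1>0$. Because the densities are Lipschitz, $\|v-Dx\|+\|R\|\le CX$.

*Step 2.* We have $E\|K\mathbf n\|_4\le C(\sum_ih_i^2)^{1/4}\le C(hd)^{1/4}$. Lemma 2(i) and (5) then give $\|K\xi\|_4^2\le C\Lambda$. Also,

$$
\|KR\|_4\le Ch^{1/4}X\le C\sqrt h\|x\|\,\|x\|_4+Ch.
$$

By Step 1, the coefficient of $\|x\|_4$ is at most $1/2$ for small $c$. Since $\|w\|_4^2\le\|w\|\,\|w\|_\infty$ and $\|w\|\le C\sqrt d$, equation (10) yields

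$$
X\le C\big(\Lambda+\sqrt d\,\|w\|_\infty\big). \tag{11}
$$

*Step 3.* Let $\chi$ be the derivative of $b\mapsto b(1-b)(b-u)$, so that $E\chi(U_i)=0$ and $|\chi|\le2$ on $[0,1]$. Checking the three cases of Lemma 1 shows that

$$
\eta_i:=E[\chi(U_i)\mid\mathcal F]=V_i(1-V_i)1\{i\in B\}-v_i\xi_i. \tag{12}
$$

Put $\theta_i=|r_i|$, $\theta^*=D\theta$, and $\mathcal B(r)=\sum_{i\in B}|r_i|$. By (10) and (12),

$$
c_1\mathcal B(r)\le\theta'\eta+(\theta^*\circ\xi)'K\xi+\big(H(\theta^*\circ\xi)\big)'(w-KR)+(\theta\circ\xi)'(v-Dx).
$$

We bound the four terms on the right.

- By (5) and the Cauchy–Schwarz inequality, $\sum_i\theta_i^2\eta_i^2\le2\sqrt h\,\mathcal B(r)+C\sqrt hX$. Lemma 2(iii) with $\kappa=c_1/4$ bounds the first term by $c_1\mathcal B(r)/2+C(X+\Lambda)$.
- The matrix $A=\operatorname{diag}(\theta^*)K$ has $\sum_i|A_{ii}|\le C\sum_i\theta_ih_i\le C\sqrt{hd}$ and $\|A\|_F\le C\sqrt h$. By Lemma 2(ii), the second term is at most $C\Lambda$.
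- Lemma 2(i) gives $\|H(\theta^*\circ\xi)\|\le C\sqrt{hs}$. So the third term is at most $C\sqrt{hs}(\|w\|+X)$.
- The fourth term is at most $CX$.

Therefore

$$
\mathcal B(r)\le CQ,\qquad Q:=\Lambda+X+\sqrt{hs}\,\|w\|. \tag{13}
$$

*Step 4.* Apply (13) also to the nonzero columns of $K$, normalized to unit length. Since $|w_j|\le\sum_{i\in B}|K_{ij}|$, we obtain $\|w\|_\infty\le C\sqrt hQ$. Then (11) gives $X\le C\Lambda+C\sqrt{hd}\,Q$.

Next, $KDK=K$ implies $c_f\|w\|^2\le w'Dw=w'\omega\le d\|w\|_\infty$. Hence

$$
hs\|w\|^2\le Chd\,(s\sqrt h)\,Q\le Chd\,Q^2.
$$

Combining these bounds, $Q\le C\Lambda+C\sqrt{hd}\,Q$. For small $c$, it follows that $Q\le C\Lambda$. By (10) and (13), $|r'(Dx-\xi)|\le C\Lambda$.

*Step 5.* Apply Lemma 2(iii) with $\theta=\pm r$, $\kappa=1/4$, and $\chi_i(U_i)=\psi_i(p_i)-(2U_i-1)$. By (5) and (7),

$$
|r'(\bar\psi-\xi)|\le C\big(\mathcal B(r)+\|V-p\|_4^2+s\sqrt h\big).
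$$

Since $\|V-p\|_4^2\le CX+2\|p-u\mathbf 1\|_4^2$, the lemma follows. *Q.E.D.*

Let $\mathcal U_f$ be any maximal $N^{-4}$-separated subset of $\mathcal U$, so that $|\mathcal U_f|\le2N^4$. The next lemma handles both the continuum of indices and the choice among minimizers.

LEMMA 4: Let $s\ge2$ and $h(d+s)\le c$. With probability at least $1-CN^6e^{-s}$, all $u\in\mathcal U$ and $u'\in\mathcal U_f$ with $|u-u'|\le N^{-4}$ satisfy

$$
\tilde T(u',-e_1/N)-C/N\le T(u)\le\tilde T(u',e_1/N)+C/N.
$$

PROOF: By Lemma 3, with the stated probability, $\|\tilde\alpha(u',\ell)-\alpha(u')\|\le\sqrt N$ for all $u'\in\mathcal U_f$ and all $\ell=\pm e_j/N$, $j\le d$.

The vector $\hat\alpha(u)$ minimizes $L_{u'}(b)-\ell_0'b$, where $\ell_0=(u-u')Z'\mathbf 1$ and $\|\ell_0\|\le N^{-7/2}$. Monotonicity of the subdifferential of $L_{u'}$ gives $(\ell-\ell_0)'(\tilde\alpha(u',\ell)-\hat\alpha(u))\ge0$. With $A=\|\hat\alpha(u)-\alpha(u')\|$, this implies

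$$
\pm e_j'\big(\hat\alpha(u)-\tilde\alpha(u',\pm e_j/N)\big)\le N^{-5/2}(A+\sqrt N).
$$

Hence $A\le\sqrt d\,(2\sqrt N+N^{-5/2}A)$, so $A\le3N$, and the right side of the display is at most $4N^{-3/2}$. Now take $j=1$, and use $\|\alpha(u)-\alpha(u')\|\le CN^{-7/2}$ and $|\sigma(u)-\sigma(u')|\le CN^{-4}$. *Q.E.D.*

The argument for part (i) of the following lemma is that of Chernozhukov, Chetverikov, and Kato (2015).

LEMMA 5: Let $t\ge0$ and $\tau=1+t$. Let $n_0$ be the largest size of a $\tau^{-2}$-separated subset of $\mathcal U$.

(i) For $b\ge0$, $\Psi(t-b)\le e^{\tau b}\Psi(t)$. The same holds for $\bar\Phi$.

(ii) $\Psi(t)\ge cn_0\bar\Phi(t)$.

(iii) $\Psi(t)\le\exp(-(t-C)_+^2/2)$.

PROOF: Let $X_1,\dots,X_m$ be jointly Gaussian with standard normal marginals. Write $X_j=\rho_{jk}X_k+R_{jk}$, where the $R_{jk}$ are independent of $X_k$. Given these residuals, the event that $k$ is the first maximizing index is increasing in $X_k$. So $\max_kX_k$ has a density equal to $\phi$ times a nondecreasing function. Its hazard rate at $y$ is therefore at most $\phi(y)/\bar\Phi(y)\le1+y_+$. Integrating this bound, and passing to the limit along finite subfamilies of $\{\pm\mathbb G(u)\}$, gives (i).

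Part (ii) is immediate for $t\le1$, so let $t>1$. By the Cauchy–Schwarz inequality, the correlation $\rho$ of $\mathbb G(u)$ and $\mathbb G(u')$ is bounded in absolute value by that of a Brownian bridge. Thus $|\rho|\le e^{-2|u-u'|}\le1-|u-u'|/2$. For ordered $\tau^{-2}$-separated points $u_j$,

$$
P\big(\mathbb G(u_j)>t,\ \mathbb G(u_k)>t\big)\le\bar\Phi\big(t\sqrt{2/(1+\rho)}\big)\le\bar\Phi(t)e^{-t^2(1-\rho)/4}\le\bar\Phi(t)e^{-|j-k|/32}.
$$

The number of $j$ with $\mathbb G(u_j)>t$ has mean $n_0\bar\Phi(t)$ and second moment at most $Cn_0\bar\Phi(t)$. This proves (ii).

Finally,

$$
E(\mathbb G(u)-\mathbb G(u'))^2\le C|u-u'|, \tag{14}
$$

so (iii) follows from Theorem 5(ii). *Q.E.D.*

The next lemma is a multiplicative form of Lindeberg's replacement argument. Smooth maxima are used for Gaussian approximation by Chernozhukov, Chetverikov, and Kato (2013). Kuchibhotla, Mukherjee, and Banerjee (2021) give related large deviation results.

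LEMMA 6: Let $\beta\ge1$, $\beta^3\sqrt h\le c$, and $t'\in\mathbb R$. For $y\in\mathbb R^m$, put

$$
S(y)=\sum_{k=1}^me^{\beta(y_k-t')},\qquad f(y)=\frac{S(y)}{1+S(y)}.
$$

Fix $A\subset\{1,\dots,N\}$, points $u_1,\dots,u_m\in\mathcal U$, and a sign for each $k$. Let $X$ have coordinates $\pm\sum_{i\in A}r_i(u_k)\psi_i(u_k)$, and define $X^\circ$ in the same way with $\mathbb B_i$ in place of $\psi_i$. Then

$$
|\log Ef(X)-\log Ef(X^\circ)|\le C\beta^3\sqrt h.
$$

PROOF: The $j$th derivative of $S$ in a direction $b$ is at most $(\beta\|b\|_\infty)^jS$ in absolute value. Hence the first and third derivatives of $f$ in that direction are bounded by $\beta\|b\|_\infty f$ and $13(\beta\|b\|_\infty)^3f$. In particular, $|\log f(y+b)-\log f(y)|\le\beta\|b\|_\infty$.

Let $\bar r_i=\max_k|r_i(u_k)|\le C\sqrt h$. Ordering the $u_k$ and summing the increments of the Lipschitz map $r$ shows that $\|\bar r\|\le C$. The $i$th summands of $X$ and $X^\circ$ have the same mean and covariance. Their sup norms are at most $\bar r_i$ and $\bar r_i\sup|\mathbb B_i|$.

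Replace the summands one at a time, and let $Y_i$ be the sum of the others at step $i$. By Taylor's formula, this step changes the expectation by at most $C(\beta\bar r_i)^3Ef(Y_i)$. Both before and after the step, the expectation is at least $cEf(Y_i)$. So its logarithm changes by at most $C(\beta\bar r_i)^3$, and $\sum_i\bar r_i^3\le C\sqrt h$. *Q.E.D.*

For the last two lemmas and the proof of Theorem 2, assume $hd\le c$ and $\epsilon=\tau^3\sqrt h\le c$, where $\tau=1+t$. Set

$$
\gamma=\epsilon^{1/5},\qquad\varrho=\gamma/\tau,\qquad\delta=\tau\sqrt h,\qquad s=\tau^2+10\log N.
$$

Since $\tau\le h^{-1/6}$, we have $\varrho\ge h^{1/6}$. Hence the ratio $(s\sqrt h+1/N)/\varrho$ can be made as small as desired by decreasing $c$.

For real numbers $y_1$ and $y_2$, write $y_1\simeq y_2$ if

$$
\max(y_1,y_2)\le t-1/\tau\qquad\text{or}\qquad|y_1-y_2|\le\varrho.
$$

Let $\varphi(y)=e^{-2\tau(t-y)_+}$. By Lemma 5(i), a standard normal variable $n$ satisfies

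$$
E\varphi(n)=\int_0^\infty e^{-b}\,\bar\Phi\big(t-b/(2\tau)\big)\,db\le2\bar\Phi(t).
$$

So $E\varphi(\lambda n)\le E\varphi(|n|)\le4\bar\Phi(t)$ for $|\lambda|\le1$. With $m=1$, $\beta=2\tau$, and $t'=t$, the function $f$ of Lemma 6 lies between $\varphi/2$ and $\varphi$. Therefore, for all $A$ and all $u\in\mathcal U$,

$$
E\varphi\Big(\pm\sum_{i\in A}r_i(u)\psi_i(u)\Big)\le C\bar\Phi(t). \tag{15}
$$

Now fix $u_0\in\mathcal U$ and write $r=r(u_0)$. Define the shifted score by

$$
\Delta=t\,u_0(1-u_0)D(u_0)K(u_0)r,\qquad\tilde W(u)=\sum_ir_i\psi_i(u+\Delta_i),\qquad|u-u_0|\le\delta.
$$

By (5), $\|\Delta\|_\infty\le C\delta$ and $\|\Delta\|_4^2\le Cs\sqrt h$.

LEMMA 7: Let $u\in\mathcal U$, $|u-u_0|\le\delta$, and $\|\ell\|\le1/N$. Put $M=E[\tilde W(u)\mid\mathcal F]$, where $\mathcal F$ corresponds to $(u,\ell)$. With probability at least $1-CN^{-6}e^{-t^2/2}$,

$$
|\tilde T(u,\ell)-M|\le C\sqrt{hd}+\varrho/2\qquad\text{and}\qquad M\simeq\tilde W(u).
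$$

PROOF: Take $p=u\mathbf 1+\Delta$, so that $M=r'\bar\psi$. Let $k_j=K_j(u)/\sqrt h$. Then $k_j\in\mathcal V$, $\|k_j\|\le C$, and $x_j=\sqrt h\,k_j'D(u)x$.

Apply Lemma 3 in the directions of $r(u),k_1,\dots,k_N$. Apply (8) to the two multiples of $r(u)-r$ that have length $\sqrt s$, if $r(u)\ne r$. The latter gives $|(r(u)-r)'\bar\psi|\le C\delta\sqrt s\le Cs\sqrt h$ except with probability $2e^{-s}$. We obtain an event $\mathcal A\in\mathcal F$, with $P(\mathcal A^c)\le CN^2e^{-s}$, on which

$$
|\tilde T(u,\ell)-M|\le C\Lambda,\qquad\max_j|x_j-\sqrt h\,k_j'\bar\psi|\le C\sqrt h.
$$

This gives the first claim.

Put $m=t\,u(1-u)r$ and $Y=\max_j|k_j'(\bar\psi-m)|$. The Lipschitz bounds and (5) give $\|D(u)K(u)m-\Delta\|_\infty\le Ct\delta\sqrt h\le C\sqrt h$. Hence, on $\mathcal A$,

$$
|x_j-\Delta_j/D_{jj}(u)|\le C\sqrt h(1+Y)\qquad\text{for all }j.
$$

Moreover, $F_j(\mu_j(u)+\Delta_j/D_{jj}(u))$ differs from $p_j$ by at most $C\delta^2\le C\sqrt h$. Therefore $\|V-p\|_\infty\le C\sqrt h(1+Y)$ on $\mathcal A$.

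Given $\mathcal F$, the difference $\zeta=\tilde W(u)-M$ is a sum of independent centered variables, each bounded by $C\sqrt h$. By (7), its conditional variance on $\mathcal A$ is at most $C\sqrt h(1+Y)$. Take $\lambda=c_2h^{-1/4}$ with $c_2>0$ a small constant. Using $e^b\le1+b+b^2$ for $|b|\le1$, we get

$$
E[e^{\lambda|\zeta|}\mid\mathcal F]\le2e^{1+Y}\qquad\text{on }\mathcal A.
$$

Next, apply (8) with $\theta=tr\pm k_j$. Since $|u(1-u)\|r\|^2-1|\le C\delta$ and $\tau^2\delta=\epsilon$, its right side is at most $t^2/2\pm k_j'm+C$. Thus $E\exp(tM\pm k_j'(\bar\psi-m))\le Ce^{t^2/2}$. Summing over $j$ and both signs gives $Ee^{tM+Y}\le CNe^{t^2/2}$. Consequently,

$$
E\big[1_{\mathcal A}\,e^{tM+\lambda|\zeta|}\big]\le CNe^{t^2/2}.
$$

For small $c$, we have $t\le\lambda/2$. If $M\simeq\tilde W(u)$ fails, then

$$
tM+\lambda|\zeta|\ge t(M+|\zeta|)+\lambda|\zeta|/2\ge t^2-1+c_2h^{-1/12}/2.
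$$

Since $\log N\le C\log(1/h)$, Markov's inequality gives the second claim. *Q.E.D.*

LEMMA 8: Each of the following holds with probability at least $1-C\epsilon^2\bar\Phi(t)$.

(i) $\tilde W(u)\simeq W(u_0)$ for all $u$ with $|u-u_0|\le\delta$.

(ii) $\sup_{u\in\mathcal U,\,|u-u_0|\le\delta}|\mathbb G(u)|\simeq|\mathbb G(u_0)|$.

PROOF: Suppose that random variables $S$ and $\Omega\ge0$ satisfy $E[\varphi(S)\mid\Omega]\le C\bar\Phi(t)$ and $Ee^{\Omega/\sqrt\delta}\le C$. Note that $1/\sqrt\delta=\tau/\sqrt\epsilon\ge4\tau$. Then

$$
\begin{aligned}
P(S+\Omega>t-1/\tau,\ \Omega>\varrho)&\le e^2E\big[\varphi(S)e^{2\tau\Omega}1\{\Omega>\varrho\}\big]\\
&\le C\bar\Phi(t)e^{-\gamma/(2\sqrt\epsilon)}\le C\epsilon^2\bar\Phi(t).
\end{aligned} \tag{16}
$$

For (ii), take $S=|\mathbb G(u_0)|$. Let $\Omega$ be the largest absolute residual, over the same $u$, from the projection of $\mathbb G(u)$ on $\mathbb G(u_0)$. It is independent of $S$, and $Ee^{\Omega/\sqrt\delta}\le C$ by (14) and Theorem 5(ii). The supremum in (ii) lies in $[S,S+\Omega]$, so (16) gives the claim.

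For (i), choose $b=C\delta<1$ so that the interval $\mathcal I=[u_0-bu_0,\ u_0+b(1-u_0)]$ contains all the points $u$ and $u+\Delta_i$ with $|u-u_0|\le\delta$. Put

$$
I=\{i:U_i\in\mathcal I\},\qquad S=\sum_{i\notin I}r_i\psi_i(u_0).
$$

Condition on $I$ and $(U_i)_{i\in I}$. The indicators $1\{U_i\le u_0\}$, $i\notin I$, remain independent, and by the choice of $\mathcal I$ they still have mean $u_0$. So (15) bounds the conditional expectation of $\varphi(S)$ by $C\bar\Phi(t)$. Furthermore,

$$
\tilde W(u)-S=\sum_ir_i\Big[u+\Delta_i-u_0+1\{i\in I\}\big(u_0-1\{U_i-\Delta_i\le u\}\big)\Big].
$$

This is a function of the conditioning variables, and its summands are independent and centered. Let $\Omega_1$ be the supremum over $u$ of its absolute value.

Symmetrize the random parts of the summands with independent Rademacher signs $\varsigma_i$. The resulting supremum is at most twice the largest absolute partial sum of the $\varsigma_ir_i$, $i\in I$, ordered by $U_i-\Delta_i$. Theorem 7 therefore gives

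$$
Ee^{2\Omega_1/\sqrt\delta}\le4E\exp\Big(\frac{32}{\delta}\sum_{i\in I}r_i^2\Big)=4\prod_i\Big(1+b\big(e^{32r_i^2/\delta}-1\big)\Big)\le C,
$$

because $r_i^2\le C\delta$ and $\|r\|\le C$.

Define $\Omega_2$ in the same way with $\Delta$ replaced by $0$, and put $\Omega=\Omega_1+\Omega_2$. Then $Ee^{\Omega/\sqrt\delta}\le C$. Both $\tilde W(u)$ and $W(u_0)$ are at most $S+\Omega$, and they differ by at most $\Omega$. Now (16) gives (i). *Q.E.D.*

Lemmas 7 and 8 hold equally with $a$ replaced by $-a$. This changes the signs of $r$, $\Delta$, $W$, and $\tilde T$.

### Proofs of Theorems

We begin with Theorem 2, which is used in the proof of Theorem 1.

PROOF OF THEOREM 2: Let $\mathcal U_c$ be a maximal $\delta$-separated subset of $\mathcal U$, and choose $\mathcal U_f\supset\mathcal U_c$. Since $\delta=\epsilon\tau^{-2}$, we have $|\mathcal U_c|\le Cn_0/\epsilon$. By Lemma 5(ii),

$$
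|\mathcal U_c|\,\bar\Phi(t)\le C\Psi(t)/\epsilon. \tag{17}
$$

Let $W_c$ and $\mathbb G_c$ be the maxima of $|W|$ and $|\mathbb G|$ over $\mathcal U_c$.

*Step 1.* We compare $T^*$ with $W_c$. For both $a$ and $-a$, apply Lemma 8(i) at each $u_0\in\mathcal U_c$. Apply Lemma 7 at each such $u_0$, each $u\in\mathcal U_f$ within $\delta$ of it, and $\ell=\pm e_1/N$. Apply Lemma 4 as well. By (17) and $\bar\Phi(t)\ge ce^{-t^2/2}/\tau$, the exceptional events have total probability at most

$$
C\epsilon\Psi(t)+CN^{-2}e^{-t^2/2}\le C\gamma\Psi(t).
$$

Work outside these events, and let $C_0$ be the constant multiplying $\sqrt{hd}$ in Lemma 7.

Suppose that $T^*>t+C_0\sqrt{hd}$. By Lemmas 4 and 7, one of the variables $M$ exceeds $t-\varrho$. Using the relation $\simeq$ twice gives $W_c>t-3\varrho$.

Conversely, suppose that $W_c>t+3\varrho$, and take $u=u_0$ at a maximizing point, with the corresponding sign. Then $M>t+\varrho$ for both values of $\ell$. By Lemmas 7 and 4, $T^*>t-C_0\sqrt{hd}$. Hence

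$$
\begin{aligned}
P(T^*>t+C_0\sqrt{hd})&\le P(W_c>t-3\varrho)+C\gamma\Psi(t),\\
P(T^*>t-C_0\sqrt{hd})&\ge P(W_c>t+3\varrho)-C\gamma\Psi(t).
\end{aligned} \tag{18}
$$

*Step 2.* We compare $W_c$ with $\mathbb G_c$. Apply Lemma 6 to the vector with coordinates $\pm W(u_0)$, $u_0\in\mathcal U_c$, taking $\beta=\tau\epsilon^{-1/4}$ and $t'=t\pm4\varrho$. Then $\beta^3\sqrt h=\epsilon^{1/4}\le\gamma$, $\beta\varrho=\epsilon^{-1/20}$, and $\beta\ge4\tau$. For every $y$,

$$
(1-e^{-\beta\varrho})\,1\{\max_ky_k>t'+\varrho\}\le f(y)\le1\{\max_ky_k>t'-\varrho\}+Ce^{-\beta\varrho/2}\sum_k\varphi(y_k).
$$

For the second inequality, use $f\le S$ and note that $y_k\le t'-\varrho$ implies $e^{\beta(y_k-t')}\le e^{-\beta\varrho/2}e^{-2\tau(t'-y_k)}$.

By (15) and (17), the last term has expectation at most $C\gamma\Psi(t)$, both for the score vector and for its Gaussian counterpart. Lemma 6 therefore gives

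$$
\begin{aligned}
P(W_c>t-3\varrho)&\le(1+C\gamma)P(\mathbb G_c>t-5\varrho)+C\gamma\Psi(t),\\
P(\mathbb G_c>t+5\varrho)&\le(1+C\gamma)P(W_c>t+3\varrho)+C\gamma\Psi(t).
\end{aligned} \tag{19}
$$

*Step 3.* Lemma 5(i) gives $P(\mathbb G_c>t-5\varrho)\le\Psi(t-5\varrho)\le(1+C\gamma)\Psi(t)$. Lemmas 8(ii) and 5(i), together with (17), give

$$
P(\mathbb G_c>t+5\varrho)\ge\Psi(t+6\varrho)-C\epsilon\Psi(t)\ge(1-C\gamma)\Psi(t).
$$

With (18) and (19), these bounds prove (3).

For (4), decrease $c$, apply (3) at $t\pm C\sqrt{hd}$, and use Lemma 5(i). If $t<C\sqrt{hd}$, the upper bound follows instead from $\Psi(t)\ge e^{-\tau t}\Psi(0)=e^{-\tau t}$. *Q.E.D.*

PROOF OF THEOREM 1: Constants may now depend on $\nu$. Let $c_0$ be the small constant of Theorem 2. If $(1+t)^3\sqrt h\le c_0$, then (3) and Lemma 5(iii) give $P(T^*>t)\le C\exp(-(t-C)_+^2/2)$, which implies (2).

Otherwise $1+t>c_0^{1/3}h^{-1/6}$. For small $c$, we then have $t\ge2$ and $10\log N\le\nu t^2/4$. Take $s=t^2+10\log N$ and $p=u\mathbf 1$. Because $hd\le c$ and $t\sqrt h\le c$, both $h(d+s)$ and $(\Lambda+1/N)/t$ can be made as small as desired. By Lemmas 3 and 4, except with probability $Ce^{-t^2}$,

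$$
T^*\le\max_{u\in\mathcal U_f,\ \ell=\pm e_1/N}|r(u)'\bar\psi|+\nu t/8.
$$

By (8) with $\theta=\pm tr(u)$,

$$
P\big(\pm r(u)'\bar\psi>(1-\nu/8)t\big)\le\exp\big(-t^2/2+\nu t^2/8+Ct^3\sqrt h\big)\le e^{-t^2/2+\nu t^2/4}.
$$

There are at most $8N^4\le8e^{\nu t^2/4}$ such events, and (2) follows. *Q.E.D.*

PROOF OF THEOREM 3: We may assume that $\Gamma$ is small. Lemma 5(iii) and a union bound give $c_q\le C\sqrt{\log(2G)}$. By Lemma 5(i), each $\Psi_g$ is continuous. Hence $\prod_g(1-\Psi_g(c_q))=1-q$, and so $\sum_g\Psi_g(c_q)\le-\log(1-q)$. By independence and (4),

$$
|\Pi-(1-q)|\le\sum_g\big|P(T_g^*>c_q)-\Psi_g(c_q)\big|\le C\Gamma^{1/10}\sum_g\Psi_g(c_q).
$$

This is the first claim.

For the second, choose a nonrandom $b=o(1/\log(2G))$ such that all the factors lie in $[1-b,1+b]$ with probability tending to one. By Lemma 5(i), $\Psi_g(c_q(1\pm b))/\Psi_g(c_q)\to1$ uniformly in $g$. The preceding argument then shows that the bands with critical values $c_q(1\pm b)$ both have coverage tending to $1-q$. *Q.E.D.*

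PROOF OF THEOREM 4: Here $c_q\sim\sqrt{2\log G}$ and $2G\bar\Phi(c_q)\to-\log(1-q)$. Suppose that $c_qb_1$ and $c_qb_2$ both tend to $\sqrt{2\kappa}$. By Mills' ratio, $\bar\Phi(c_q-b_1)+\bar\Phi(c_q+b_2)\sim2\bar\Phi(c_q)\cosh\sqrt{2\kappa}$. Therefore

$$
\Big[1-(1+o(1))\big(\bar\Phi(c_q-b_1)+\bar\Phi(c_q+b_2)\big)\Big]^G\to(1-q)^{\cosh\sqrt{2\kappa}}. \tag{20}
$$

*Case (i).* Take $d$ cells, each with an even number $m$ of observations, and let $z_i=e_k$ in cell $k$. Add one observation $y_0$ whose regressor is $a=\mathbf 1/d$. All outcomes are standard normal. Then $N=dm+1$, $h\sim1/m$, and $\sigma^2(1/2)=\pi/(2N)$.

Let $y_k^-<y_k^+$ be the two middle order statistics in cell $k$, and let $\bar y^\pm$ be their averages over cells. The loss from cell $k$ is constant on $[y_k^-,y_k^+]$ and has slope at least one in absolute value elsewhere. The partial slopes of the loss from $y_0$ are at most $1/(2d)$ in absolute value. Hence every minimizer lies in $\prod_k[y_k^-,y_k^+]$, and $a'\hat\alpha(1/2)$ is the point of $[\bar y^-,\bar y^+]$ closest to $y_0$.

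By the classical theory of central order statistics,

$$
\frac{\sqrt m}{2}(y_k^++y_k^-)\Rightarrow N(0,\pi/2),\qquad\frac m2(y_k^+-y_k^-)\Rightarrow\sqrt{\pi/2}\cdot\mathrm{Exp}(1),
$$

with convergence of all moments. The first variable has mean zero by symmetry. Let $d,m\to\infty$ with $d/m\to b^2>0$. Lyapunov's theorem and Chebyshev's inequality give

$$
\frac{\bar y^++\bar y^-}{2\sigma(1/2)}\Rightarrow N(0,1),\qquad\frac{\bar y^+-\bar y^-}{2\sigma(1/2)}\to_pb.
$$

The interval $[\bar y^-,\bar y^+]$ shrinks to zero and is independent of $y_0$. So $T(1/2)$ converges to the equal mixture of $N(b,1)$ and $N(-b,1)$. For fixed $G$, it follows that

$$
\Pi\to\big[1-\bar\Phi(c_q-b)-\bar\Phi(c_q+b)\big]^G.
$$

For each $G$, take $b^2=\kappa/\log G$. Choose $(d,m)$ so large that $\Pi$ is within $1/G$ of this limit, $|hd\log G-\kappa|\le1/G$, $h\log^3G\le1/G$, and $h\le N^{-1/3}$. Now apply (20).

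*Case (ii).* Take $z_i=1$, $F_i(y)=1-e^{-y}$ for $y\ge0$, and $N$ odd with $\log^3G/N\to\kappa$. Then $h=1/N$ and $T=\sqrt N(\hat\alpha(1/2)-\log2)$. The variable

$$
S=2\sqrt N\big(F_1(\hat\alpha(1/2))-1/2\big)=\sqrt N\big(1-e^{-T/\sqrt N}\big)
$$

has density proportional to $(1-y^2/N)^{(N-1)/2}$ on $|y|<\sqrt N$. This function is at most $e^{(1-y^2)/2}$, and it equals $(1+o(1))e^{-y^2/2}$ uniformly for $|y|\le N^{1/5}$. Hence $P(\pm S>y)\sim\bar\Phi(y)$ uniformly for $0\le y\le N^{1/5}/2$.

The event $|T|>c_q$ is the union of $\{S>c_q-b_1\}$ and $\{S<-c_q-b_2\}$, where $b_1\sim b_2\sim c_q^2/(2\sqrt N)$. Since $c_q^3/(2\sqrt N)\to\sqrt{2\kappa}$, (20) applies again. *Q.E.D.*

## APPENDIX B: TOOLS

Here we record the standard inequalities on which Appendix A relies. The $\varsigma_i$ are independent Rademacher variables, independent of any processes that appear with them.

THEOREM 5: (i) If $F:\mathbb R^N\to\mathbb R$ is $L$-Lipschitz and $\mathbf n\sim N(0,I_N)$, then $\log Ee^{\lambda F(\mathbf n)}\le\lambda EF(\mathbf n)+\lambda^2L^2/2$ for all $\lambda>0$.

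(ii) Let $X$ be a centered continuous Gaussian process on a subset of an interval of length $b$. Suppose that $E(X(u)-X(u'))^2\le A|u-u'|$ and $EX(u)^2\le Ab$. Then $E\sup|X|$ is at most a universal multiple of $\sqrt{Ab}$, and $\sup|X|$ satisfies the inequality in (i) with $L^2=\sup_uEX(u)^2$.

PROOF: See Theorems 5.5 and 5.8 of Boucheron, Lugosi, and Massart (2013), and Corollary 2.2.8 of Van der Vaart and Wellner (1996). *Q.E.D.*

THEOREM 6: If $Q=\sum_{i\ne j}A_{ij}\varsigma_i\varsigma_j$ and $s\ge2$, then $(E|Q|^s)^{1/s}\le(s-1)(EQ^2)^{1/2}\le\sqrt2(s-1)\|A\|_F$.

PROOF: This is Bonami's inequality for degree two. See Theorem 9.21 of O'Donnell (2014). *Q.E.D.*

THEOREM 7: Let $\lambda>0$. Independent, bounded, separable processes $X_i$ satisfy

$$
E\exp\Big(\lambda\sup_u\Big|\sum_i(X_i(u)-EX_i(u))\Big|\Big)\le E\exp\Big(2\lambda\sup_u\Big|\sum_i\varsigma_iX_i(u)\Big|\Big).
$$

For real numbers $b_i$,

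$$
E\exp\Big(\lambda\max_k\Big|\sum_{i\le k}\varsigma_ib_i\Big|\Big)\le4\exp\Big(\frac{\lambda^2}{2}\sum_ib_i^2\Big).
$$

PROOF: The first bound is symmetrization. The second combines Lévy's inequality with $\cosh y\le e^{y^2/2}$. See Lemma 2.3.6 and Proposition A.1.2 of Van der Vaart and Wellner (1996). *Q.E.D.*
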